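\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{\textbf{Self-Cooling of the Modified Metropolis-Based Non-Monotone Line Search}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aminifard and Grapiglia modified the Metropolis-based non-monotone line search by making its exponent dimensionless. For a cooling parameter $\theta\in(0,1)$, they bounded the number of iterations needed to reach an $\epsilon$-approximate stationary point by $\mathcal{O}(\epsilon^{-2/\theta})$. We show that the normalization, which their analysis does not use, changes the order of the complexity. Consider a generic smooth objective, scaled gradient directions, and any initial step size outside a countable set. Without the normalization, every infinite run needs $\Theta(\epsilon^{-2/\theta})$ iterations. With it, $e^{\mathcal{O}(1/\theta)}+\mathcal{O}(\epsilon^{-2/\max\{\theta,\kappa/\rho\}})$ iterations suffice from every starting point. Here $\rho\leq 1/2$ is the Armijo constant, and $\kappa>0$ depends on neither $\theta$ nor $\rho$. Slow cooling thus has an additive cost that is independent of $\epsilon$. Neither this cost nor the exceptional step sizes can be removed. For an explicit range of initial step sizes, we also compute the exact exponent on strictly convex quadratics of any dimension and condition number.
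\end{abstract}

\section{Introduction}

Non-monotone line searches are a simple tool for the problem
\begin{equation}
\min_{x\in\mathbb{R}^{n}}\,f(x)
\end{equation}
when the smooth function $f$ has many local minimizers. Let $x_k$ be the current iterate, $d_k$ a descent direction and $M\geq1$ an integer. Write
\begin{equation*}
f_k=f(x_k),\quad g_k=\nabla f(x_k),\quad F_k=\max_{0\leq j\leq\min\{k,M\}}f_{k-j},\quad \Delta_k(t)=-t\langle g_k,d_k\rangle .
\end{equation*}
The classical rules replace $f_k$ in the Armijo test by $F_k$ \cite{GLL} or by an average of past values \cite{ZH}. They are instances of the Armijo test with an additive relaxation term \cite{SS,GS17}. The Metropolis-based rules borrow this term from simulated annealing. They accept a step size $t$ when
\begin{equation}
f(x_k+td_k)\leq f_k-\rho\Delta_k(t)+\sigma\,(k+1)^{-\max\{\theta,\,r_k(t)\}},
\label{eq:test}
\end{equation}
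where $\rho\in(0,1)$, $\sigma,\theta>0$, and $r_k(t)$ measures how far uphill the trial point lies. Two choices are
\begin{equation}
r_k(t)=f(x_k+td_k)-f_k\qquad\text{and}\qquad r_k(t)=f(x_k+td_k)-F_k.
\label{eq:old}
\end{equation}
The first is due to Grapiglia and Sachs \cite{GS21}. Aminifard and Grapiglia \cite{AG} considered the second, observed that it compares a quantity having the units of $f$ with the pure number $\theta$, and replaced it by
\begin{equation}
r_k(t)=\frac{f(x_k+td_k)-F_k}{\rho\,\Delta_k(t)}.
\label{eq:new}
\end{equation}

Let $T(\epsilon)=\inf\{k:\|g_k\|\leq\epsilon\}$. For $\theta\in(0,1)$, the bound obtained in \cite{GS21} is $T(\epsilon)=\mathcal{O}(\epsilon^{-2(1+\theta)/\theta})$. The bound in \cite{AG}, which is the best we know of, is $\mathcal{O}(\epsilon^{-2/\theta})$. It is interpreted there as a trade-off between exploration and exploitation. Its proof uses only the inequality $\max\{\theta,r_k(t)\}\geq\theta$, so it applies equally to \eqref{eq:old} and \eqref{eq:new}. This raises a question: \emph{does making the exponent dimensionless change the complexity of the method?}

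We prove that it does. Near a stationary point the quantities \eqref{eq:old} tend to zero, and only $\theta$ remains in the test. The ratio \eqref{eq:new} stays of order one, and the method extracts from it a cooling exponent of its own. For generic $f$, scaled gradient directions and all but countably many initial step sizes, we obtain
\begin{equation}
T(\epsilon)\leq\left(\frac{\sigma}{\eta}\right)^{1/\theta}+\left(\frac{C\sigma}{\epsilon^{2}}\right)^{1/\max\{\theta,\,\kappa/\rho\}}+C\ln\frac{e}{\epsilon},
\label{eq:main}
\end{equation}
with $\kappa,\eta,C>0$ independent of $\theta$ and $\epsilon$. Our assumptions are stronger than those of \cite{AG}, but they do not by themselves explain the gain. Under the same assumptions, both rules in \eqref{eq:old} have $T(\epsilon)=\Theta(\epsilon^{-2/\theta})$ on every infinite run.

The proof rests on the fact that backtracking draws its step sizes from a geometric grid. For most grids, $F_k$ cannot remain almost constant near a stationary point, and \eqref{eq:new} penalizes every noticeable increase of $F_k$. Large non-monotone gradient steps have been studied for other rules in \cite{Flat}, and a limit cycle caused by dropping sufficient decrease is exhibited in \cite{Auto}. Exceptional initial step sizes are also excluded in the saddle avoidance theorem of \cite{MB}. We borrow three standard devices: the positivity of Pascal-type determinants \cite{GV}, the hole-filling iteration \cite{Widman}, and the argument from stochastic approximation that regular values cannot be crossed upwards (see \cite{Benaim}).

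Section 2 states the method, proves \eqref{eq:main} and compares the rules. Section 3 computes the exact exponent on quadratics and gives two examples that delimit the result.

\section{The Method and its Complexity Guarantees}

We study the method of \cite{AG} without modification.

\begin{mdframed}
\noindent\textbf{Algorithm 1.} Modified Metropolis-based line search \cite{AG}
\\[0.1cm]
\noindent\textbf{Step 0.} Choose $x_0\in\mathbb{R}^n$, $\alpha_0,\sigma,\theta>0$, $\beta,\rho\in(0,1)$ and an integer $M\geq1$. Set $k:=0$.
\\[0.1cm]
\noindent\textbf{Step 1.} If $g_k=0$, stop. Otherwise, choose a descent direction $d_k$.
\\[0.1cm]
\noindent\textbf{Step 2.} Let $t_k$ be the first of $\alpha_k,\beta\alpha_k,\beta^2\alpha_k,\ldots$ that satisfies \eqref{eq:test}, with $r_k$ given by \eqref{eq:new}.
\\[0.1cm]
\noindent\textbf{Step 3.} Set $x_{k+1}=x_k+t_kd_k$, $\alpha_{k+1}=t_k/\beta$ and $k:=k+1$. Return to Step 1.
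\end{mdframed}

The \emph{unnormalized methods} are obtained by using either formula in \eqref{eq:old} in Step 2. We write $\Delta_k=\Delta_k(t_k)$ and $\Gamma=\{\alpha_0\beta^{i}:i\in\mathbb{Z}\}$. A run is \emph{infinite} if it never stops. When proving upper bounds, we continue a stopped run as a constant sequence, with $d_k=0$ and $t_k=\alpha_0$. Our assumptions are as follows.
\\[0.2cm]
\noindent\textbf{A1.} $f$ is twice continuously differentiable and $\nabla f$ is $L$-Lipschitz.
\\[0.2cm]
\noindent\textbf{A2.} $d_k=-H(x_k)g_k$, where $H(\,\cdot\,)$ is continuous and symmetric, and $c_1I\preceq H(x)\preceq c_2I$ for some $c_1,c_2>0$ and all $x$.
\\[0.2cm]
\noindent\textbf{A3.} $f\geq f_{low}$, and $\|\nabla f(x)\|\to\infty$ as $\|x\|\to\infty$. Every stationary point is nondegenerate (its Hessian is nonsingular), and distinct stationary points have distinct values.
\\[0.2cm]
Given A1 and the first sentence of A3, the second sentence holds for $f+\langle v,\cdot\rangle$ for almost every $v$. Indeed, nondegeneracy follows from Sard's theorem applied to $\nabla f$. The finitely many stationary values are then locally $C^1$ functions of $v$ whose gradients are the stationary points, so two of them agree only on a null set. In particular, almost every linear perturbation of the Rastrigin or Griewank function satisfies A1 and A3.

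The upper bounds use the normalization only through the following lemma.

\begin{lemma}\label{lem:basic}
Suppose that A1 and A2 hold, and let $\tau=\min\{\alpha_0,\ \beta\min\{1,2(1-\rho)\}/(Lc_2)\}$. Given $\kappa>0$, put
\begin{equation}
\vartheta=\begin{cases}\max\{\theta,\kappa/\rho\}&\text{for Algorithm 1},\\ \theta&\text{for the unnormalized methods}.\end{cases}
\label{eq:vartheta}
\end{equation}
Then, for all $k$, we have $t_k\in\Gamma\cap[\tau,\infty)$ and
\begin{align}
f_{k+1}-f_k&\leq-\rho c_1\tau\|g_k\|^2+\sigma(k+1)^{-\theta},\label{eq:dec}\\
F_{k+1}-F_k&\leq\kappa\Delta_k+\sigma(k+1)^{-\vartheta}.\label{eq:Finc}
\end{align}
\end{lemma}

\begin{proof}
By A2, $t\|d_k\|^2\leq c_2\Delta_k(t)$. Hence A1 gives
\begin{equation}
f(x_k+td_k)-f_k\leq\left(\tfrac12Lc_2t-1\right)\Delta_k(t).
\label{eq:descent}
\end{equation}
Every $t\leq2(1-\rho)/(Lc_2)$ is therefore accepted, and $t_k\geq\tau$ follows by induction. Then \eqref{eq:test} gives \eqref{eq:dec}.

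Since $F_{k+1}\leq\max\{F_k,f_{k+1}\}$, it suffices for \eqref{eq:Finc} to bound $f_{k+1}-F_k$. For the unnormalized methods, use \eqref{eq:dec} and $F_k\geq f_k$. For Algorithm 1, if $r_k(t_k)\leq\kappa/\rho$, then $f_{k+1}-F_k\leq\kappa\Delta_k$ by \eqref{eq:new}. Otherwise \eqref{eq:test} gives $f_{k+1}-F_k\leq f_{k+1}-f_k\leq\sigma(k+1)^{-\vartheta}$.
\end{proof}

We next describe the step sizes to be excluded. Let $x^*$ be a nondegenerate stationary point, and put
\begin{equation*}
H_*=H(x^*),\qquad B=H_*^{1/2}\nabla^2f(x^*)H_*^{1/2},\qquad N=(n+1)(M+1).
\end{equation*}
Let $\lambda_1,\ldots,\lambda_m$ be the distinct eigenvalues of $B$, and let $\lambda_0=0$. Given $s_0,\ldots,s_{N-1}\in\Gamma$, write $P_k(z)=\prod_{j<k}(1-s_jz)$. We call $\alpha_0$ \emph{nonresonant at $x^*$} if $1/\lambda_i\notin\Gamma$ for $i=1,\ldots,m$, and
\begin{equation}
\det\left[P_{k_j}(\lambda_i)^2\right]_{i,j=0}^{m}\neq0
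\label{eq:det}
\end{equation}
for all $s_0,\ldots,s_{N-1}\in\Gamma$ and all $0\leq k_0<\cdots<k_m\leq N$.

\begin{lemma}\label{lem:count}
All but countably many $\alpha_0>0$ are nonresonant at $x^*$.
\end{lemma}

\begin{proof}
The first condition excludes countably many values. For the second, write $s_j=\alpha_0b_j$, where $b_j$ is an integer power of $\beta$. There are countably many choices of the $b_j$ and $k_j$. For each choice, the determinant is a polynomial in $\alpha_0$, and it suffices to show that this polynomial is not zero.

Let $(v_1,v_2,\ldots,v_{2N})=(b_0,b_0,b_1,b_1,\ldots)$, and let $e_p(l)$ be the elementary symmetric polynomial of degree $p$ in $v_1,\ldots,v_l$. Then $P_k(z)^2=\sum_pe_p(2k)(-\alpha_0z)^p$. By the Cauchy--Binet formula, the coefficient of $(-\alpha_0)^{m(m+1)/2}$ in the determinant is
\begin{equation*}
D(2k_0,\ldots,2k_m)\prod_{0\leq i<j\leq m}(\lambda_j-\lambda_i),\qquad\text{where}\quad D(l_0,\ldots,l_m)=\det[e_p(l_j)]_{p,j=0}^m .
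\end{equation*}
We claim that $D(l_0,\ldots,l_m)>0$ whenever $l_0<\cdots<l_m$. For $m=0$ it equals $1$. For $m\geq1$, subtract from each column the preceding one, and use $e_0=1$ and $e_p(l+1)-e_p(l)=v_{l+1}e_{p-1}(l)$. This gives
\begin{equation*}
D(l_0,\ldots,l_m)=\sum_{l_0\leq i_1<l_1\leq\cdots\leq i_m<l_m}v_{i_1+1}\cdots v_{i_m+1}\,D(i_1,\ldots,i_m),
\end{equation*}
and the claim follows by induction.
\end{proof}

Write $w_k=\|x_k-x^*\|^2$. The next lemma takes the place of sufficient decrease. It says that, unless the iterates move quickly away from $x^*$, the reference value must vary by a fixed fraction of $w_k$ within $N$ iterations.

\begin{lemma}\label{lem:obs}
Suppose that A1 and A2 hold and that $\alpha_0$ is nonresonant at $x^*$. There exist $\delta,C_0>0$, depending only on $f,H,x^*,\Gamma,\tau$ and $M$, such that every sequence $x_{j+1}=x_j+t_jd_j$ with $t_j\in\Gamma\cap[\tau,\infty)$ satisfies
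\begin{equation}
w_k\leq C_0\sum_{j=k}^{k+N-1}|F_{j+1}-F_j|+\frac1{2N}\sum_{j=k+1}^{k+N}w_j\qquad\text{whenever }w_k\leq\delta^2.
\label{eq:obs}
\end{equation}
\end{lemma}

\begin{proof}
Otherwise there is a sequence of counterexamples with $\delta\to0$ and $C_0\to\infty$. In each one, relabel $x_k,\ldots,x_{k+N}$ as $x_0,\ldots,x_N$. These points determine $F_M,\ldots,F_N$. Along the sequence of counterexamples,
\begin{equation*}
0<w_0\to0,\qquad w_j\leq2Nw_0\quad(j\leq N),\qquad F_j-F_M=o(w_0)\quad(M\leq j\leq N).
\end{equation*}
Pass to a subsequence on which $H_*^{-1/2}(x_j-x^*)/\sqrt{w_0}\to y_j$ for every $j\leq N$. Then $y_0\neq0$, and Taylor's formula gives
\begin{equation*}
\frac{H_*^{-1/2}d_j}{\sqrt{w_0}}\to-By_j,\qquad\frac{f_j-f(x^*)}{w_0}\to\frac12\langle y_j,By_j\rangle .
\end{equation*}
Suppose that $j<N$ and $y_j\neq0$. Since $By_j\neq0$ and $t_jd_j=x_{j+1}-x_j$, the step size $t_j$ converges. Its limit $s_j$ lies in the closed set $\Gamma\cap[\tau,\infty)$, and $y_{j+1}=(I-s_jB)y_j$ is nonzero by nonresonance. By induction, $y_j=P_j(B)y_0$ for all $j\leq N$.

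Since $F_j-F_M=o(w_0)$, the maximum of $\langle y_j,By_j\rangle$ over any $M+1$ consecutive indices is the same number $c$. The set $\{0,\ldots,N\}$ contains $m+1$ disjoint blocks of this length, so $c$ is attained at some indices $k_0<\cdots<k_m$. If $\Pi_i$ is the orthogonal projection onto the eigenspace of $\lambda_i$, then
\begin{equation*}
-c\,P_{k_j}(\lambda_0)^2+\sum_{i=1}^m\lambda_i\|\Pi_iy_0\|^2P_{k_j}(\lambda_i)^2=0,\qquad j=0,\ldots,m.
\end{equation*}
As $y_0\neq0$, this is a nontrivial linear relation among the rows in \eqref{eq:det}, a contradiction.
\end{proof}

By \eqref{eq:Finc}, only a small part of this variation can be upwards, apart from an error of order $k^{-\vartheta}$. This leads to a local rate, which holds at saddle points as well as at minimizers.

\begin{lemma}\label{lem:local}
Under the assumptions of Lemma \ref{lem:obs}, there exist $\kappa,C_1>0$ and $q\in(0,1)$, depending only on the data listed there, with the following property. Consider a run of Algorithm 1 or of an unnormalized method, and integers $0\leq R\leq k$. If $w_j\leq\delta^2$ whenever $|j-k|\leq R$, then
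\begin{equation*}
w_k\leq C_1\left(q^R+\sigma(k-R+1)^{-\vartheta}\right),
\end{equation*}
where $\vartheta$ is given by \eqref{eq:vartheta}.
\end{lemma}

\begin{proof}
Put $\Lambda=C_0NL$, $\kappa=1/(16\Lambda)$, $\omega=\sigma(k-R+1)^{-\vartheta}$ and $E_p=\sum_{|j-k|\leq p}w_j$. Let $0\leq p\leq R-N$. Summing \eqref{eq:obs} over the indices $k-p,\ldots,k+p$, we get
\begin{equation}
E_p\leq C_0NV+\tfrac12E_{p+N},\qquad\text{where}\quad V=\sum_{j=k-p-1}^{k+p+N-1}|F_{j+1}-F_j|.
\label{eq:sum}
\end{equation}
With the same range of summation,
\begin{equation*}
V=F_{k-p-1}-F_{k+p+N}+2\sum_j\max\{F_{j+1}-F_j,0\}.
\end{equation*}
The first two terms involve only values $f_j$ with $p<|j-k|\leq p+N$. Since $|f_j-f(x^*)|\leq Lw_j/2$, their difference is at most $L(E_{p+N}-E_p)$. Moreover,
\begin{equation*}
\Delta_j=\langle g_j,x_j-x_{j+1}\rangle\leq L\sqrt{w_j}\left(\sqrt{w_j}+\sqrt{w_{j+1}}\right)\leq\tfrac L2(3w_j+w_{j+1}),
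\end{equation*}
so $\sum_j\Delta_j\leq2LE_{p+N}$. The sum has at most $2(p+N)$ terms, and \eqref{eq:Finc} yields
\begin{equation*}
V\leq L(E_{p+N}-E_p)+4L\kappa E_{p+N}+4(p+N)\omega .
\end{equation*}
Substituting in \eqref{eq:sum} and moving $\Lambda E_p$ to the left-hand side, we obtain
\begin{equation*}
E_p\leq\xi E_{p+N}+4C_0N(p+N)\omega,\qquad\xi=\frac{\Lambda+3/4}{\Lambda+1}<1.
\end{equation*}
Apply this for $p=0,N,2N,\ldots$ as long as $p\leq R-N$. It follows that
\begin{equation*}
w_k=E_0\leq\xi^{\lfloor R/N\rfloor}(2R+1)\delta^2+\frac{4C_0N^2}{(1-\xi)^2}\,\omega ,
\end{equation*}
which proves the lemma with $q=\xi^{1/(2N)}$.
\end{proof}

It remains to control how often the iterates travel between stationary points.

\begin{lemma}\label{lem:global}
Suppose that A1--A3 hold, and let $\delta>0$. There exist $\eta>0$ and an integer $J$, both independent of $\theta$, such that the following holds for Algorithm 1 and for the unnormalized methods. For all but at most $J$ indices $k\geq(\sigma/\eta)^{1/\theta}$, the points $x_k$ and $x_{k+1}$ lie within distance $\delta$ of the same stationary point.
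\end{lemma}

\begin{proof}
Put $G(x)=\rho c_1\tau\|\nabla f(x)\|^2$. By A3, $G$ has compact sublevel sets, and $\inf G=0$ because $f$ is bounded below. The stationary points are isolated, so they form a finite nonempty set. Consider the closed balls of radius $\delta$ around them. Reducing $\delta$ if necessary, choose $\zeta>0$ such that the images of these balls under $f$ are more than $2\zeta$ apart, and $G\geq3\zeta$ outside the balls. As $\eta\to0$, the compact set
\begin{equation*}
S_\eta=\bigcup_{G(x)\leq\eta}[f(x),f(x)+\eta]
\end{equation*}
decreases to the finite set of stationary values. Fix $\eta\in(0,\zeta]$ such that $S_\eta$ has Lebesgue measure at most $\zeta$, and let $K=(\sigma/\eta)^{1/\theta}$.

By \eqref{eq:dec}, if $f_{k+1}>f_k$, then both $G(x_k)$ and $f_{k+1}-f_k$ are at most $\sigma(k+1)^{-\theta}$. This has two consequences. First,
\begin{equation*}
f_k\leq\bar f:=\max\Big\{f_0,\ \sigma+\max_{G(x)\leq\sigma}f(x)\Big\}\qquad\text{for all }k.
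\end{equation*}
Second, every increase with $k\geq K$ has $[f_k,f_{k+1}]\subset S_\eta$. Hence $f_j\leq f_k+\zeta$ for all $j\geq k\geq K$.

Call $k\geq K$ a \emph{drop} if $f_{k+1}\leq f_k-2\zeta$. Between two drops the objective gains at most $\zeta$, so there are at most $(\bar f-f_{low})/\zeta$ drops. If $x_k$ lies outside the balls, then $k$ is a drop by \eqref{eq:dec}. If $x_k$ and $x_{k+1}$ lie in different balls, then $|f_{k+1}-f_k|>2\zeta$, and again $k$ is a drop. Thus $x_k$ and $x_{k+1}$ lie in the same ball unless $k$ or $k+1$ is a drop. We may take $J=2\lceil(\bar f-f_{low})/\zeta\rceil$.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that A1--A3 hold and that $\alpha_0$ is nonresonant at every stationary point, which excludes only countably many values. Then there exists $\kappa>0$, depending only on $f,H,\alpha_0,\beta,M$ and $\max\{\rho,1/2\}$, with the following property. For every $x_0$ and $\sigma$ there exist $\eta,C>0$ such that Algorithm 1 satisfies
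\begin{equation*}
T(\epsilon)\leq\left(\frac{\sigma}{\eta}\right)^{1/\theta}+\left(\frac{C\sigma}{\epsilon^{2}}\right)^{1/\max\{\theta,\,\kappa/\rho\}}+C\ln\frac{e}{\epsilon}
\end{equation*}
for all $\theta>0$ and $\epsilon\in(0,1]$. Moreover, every run of Algorithm 1 or of an unnormalized method converges to a stationary point.
\end{theorem}

\begin{proof}
There are finitely many stationary points, so Lemma \ref{lem:count} gives the claim about $\alpha_0$. For the same reason, Lemma \ref{lem:local} holds at all of them with common constants $\delta,\kappa,C_1,q$, and we may assume that the balls of radius $\delta$ are disjoint. These constants depend on $\rho$ only through $\tau$, hence only through $\max\{\rho,1/2\}$. Take $\eta$ and $J$ from Lemma \ref{lem:global}.

Let $R\geq1$ be the least integer with $L^2C_1q^R\leq\epsilon^2/2$, and let
\begin{equation*}
K=\left\lceil\max\left\{(\sigma/\eta)^{1/\theta},\ (2L^2C_1\sigma/\epsilon^2)^{1/\vartheta}\right\}\right\rceil .
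\end{equation*}
Consider $J+1$ consecutive blocks of $2R$ indices, starting at $K$. One block contains none of the exceptional indices of Lemma \ref{lem:global}, so it yields $2R+1$ consecutive iterates in one ball. By Lemma \ref{lem:local}, the middle one satisfies $\|g_k\|^2\leq L^2w_k\leq\epsilon^2$. Therefore $T(\epsilon)\leq K+2R(J+1)$, which gives the stated bound.

Finally, by Lemma \ref{lem:global}, every run eventually stays in one ball. Lemma \ref{lem:local} with $R=\lfloor k/2\rfloor$ shows that it converges to the center.
\end{proof}

The exponent of $1/\epsilon$ thus stays bounded as $\theta\to0$. It can even be made arbitrarily small. Given $p>0$, any $\rho\leq\min\{1/2,\kappa/p\}$ gives $T(\epsilon)=\mathcal{O}(\epsilon^{-2/p})$ for \emph{every} $\theta>0$. The number of function evaluations has the same order, since $\alpha_T\geq\tau$ implies that $T$ iterations use at most $2T+\log_{1/\beta}(\alpha_0/\tau)$ trial points.

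The next result bounds the last iterate from both sides and shows that the gain is due to the normalization. It does not require A3.

\begin{theorem}\label{thm:last}
Suppose that A1 and A2 hold and that $\alpha_0$ is nonresonant at a nondegenerate stationary point $x^*$. Let $\kappa$ be as in Lemma \ref{lem:local}. There exists $\bar\kappa>0$, independent of $\theta,\sigma,\rho$ and $x_0$, such that every infinite run converging to $x^*$ satisfies, for some $c,C>0$ and all $k\geq1$,
\begin{align*}
c\,k^{-\theta}&\leq\|g_k\|^2\leq C\,k^{-\theta}&&\text{for the unnormalized methods},\\
c\,k^{-\max\{\theta,\bar\kappa/\rho\}}&\leq\|g_k\|^2\leq C\,k^{-\max\{\theta,\kappa/\rho\}}&&\text{for Algorithm 1}.
\end{align*}
In particular, on these runs the unnormalized methods have $T(\epsilon)=\Theta(\epsilon^{-2/\theta})$.
\end{theorem}

\begin{proof}
The upper bounds follow from Lemma \ref{lem:local} with $R=\lfloor k/2\rfloor$. For the lower bounds it suffices to consider large indices. Put $z_k=H_*^{-1/2}(x_k-x^*)$. Then $\|g_k\|=\Theta(\|z_k\|)$ and
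\begin{equation*}
z_{k+1}=t_k\left[(t_k^{-1}I-B)z_k+o(\|z_k\|)\right].
\end{equation*}
No eigenvalue of $B$ belongs to the closed set $\{0\}\cup\{1/t:t\in\Gamma\}$. Hence $\|z_{k+1}\|\geq bt_k\|z_k\|$ for large $k$, where $b>0$ depends only on $B$ and $\Gamma$. Fix $\bar t\in\Gamma$ with $\bar t\geq\max\{\alpha_0,1/b\}$, and put $\bar\kappa=Lc_2\bar t/2$. Let $\psi=\max\{\theta,\bar\kappa/\rho\}$ for Algorithm 1, and $\psi=\theta$ otherwise.

By \eqref{eq:descent}, there is a constant $C_2$ such that, for all $t\leq\bar t$,
\begin{equation*}
f(x_k+td_k)-f_k+\rho\Delta_k(t)\leq\bar\kappa\Delta_k(t)\leq C_2\|z_k\|^2.
\end{equation*}
It follows that $r_k(t)\leq\psi$ for such $t$ and large $k$. Indeed, \eqref{eq:new} is at most $\bar\kappa/\rho$, while the quantities \eqref{eq:old} are at most $C_2\|z_k\|^2\to0$.

Call $k$ \emph{cold} if $C_2\|z_k\|^2\leq\sigma(k+1)^{-\psi}$. At a cold index every $t\leq\bar t$ passes the test, so $t_k\geq\min\{t_{k-1}/\beta,\bar t\}$. A string of consecutive cold indices therefore contains at most $p=\lceil\log_{1/\beta}(\bar t/\tau)\rceil$ steps shorter than $\bar t$. Its other steps do not decrease $\|z_k\|$. Consequently,
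\begin{equation*}
\|z_j\|\geq\min\{1,b\tau\}^{p+1}\|z_i\|
\end{equation*}
whenever $i\leq j$ and all indices strictly between them are cold. Since $0\neq z_k\to0$, infinitely many indices are not cold. Taking for $i$ the last such index with $i\leq j$, we obtain $\|z_j\|^2\geq c\,j^{-\psi}$.
\end{proof}

\section{Exact Results}

The constant $\kappa$ comes from a compactness argument. For quadratics and a range of initial step sizes, the true exponent has a closed form that involves only the largest eigenvalue.

\begin{theorem}\label{thm:quad}
Let $f(x)=\frac12\langle x,Ax\rangle$, where $A\succ0$ has largest eigenvalue $\lambda$. Run Algorithm 1 with $d_k=-g_k$ and $\beta=1/2$, from a point that is not orthogonal to the eigenspace of $\lambda$. Let $a$ be the unique number in $[1,2)$ of the form $2^i\alpha_0\lambda$, $i\in\mathbb{Z}$. Assume that $(2a-1)(a-1)^M>1$, and put
\begin{equation}
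\gamma=\frac{(2a-1)^2-(a-1)^{-2M}}{4\rho a}>0.
\label{eq:gamma}
\end{equation}
Suppose that \textup{(i)} $\rho\leq1-a/2$, or \textup{(ii)} $k^\theta\|g_k\|^2\to0$. Then
\begin{equation*}
\|g_k\|^2=\Theta\left(k^{-\max\{\theta,\gamma\}}\right)\qquad\text{and}\qquad T(\epsilon)=\Theta\left(\epsilon^{-2/\max\{\theta,\gamma\}}\right).
\end{equation*}
For every $\rho\in(0,1)$, condition \textup{(ii)} holds if $\alpha_0$ is nonresonant at $0$ and $\theta<\kappa/\rho$.
\end{theorem}

\begin{proof}
The last sentence follows from Theorems \ref{thm:main} and \ref{thm:last}. Replacing $x$, $A$, $\alpha_0$ by $\sqrt\lambda\,x$, $A/\lambda$, $\lambda\alpha_0$ leaves the test unchanged, so we assume that $\lambda=1$. Then $\Gamma=\{2^ia:i\in\mathbb{Z}\}$. The hypothesis gives $(2a-1)(a-1)>1$, that is, $a>3/2$. We repeatedly use
\begin{equation}
f(x_k-tg_k)-f_k=\tfrac12t^2\langle g_k,Ag_k\rangle-t\|g_k\|^2.
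\label{eq:quad}
\end{equation}
Since $f_k=\Theta(\|g_k\|^2)$, \eqref{eq:dec} gives $f_{k+1}\leq(1-c)f_k+\sigma(k+1)^{-\theta}$ for some $c\in(0,1)$. Thus
\begin{equation}
\|g_k\|^2=\mathcal{O}(k^{-\theta}).
\label{eq:floor}
\end{equation}
All statements below concern sufficiently large $k$.

\emph{Step 1: short and long steps.} Every $t\leq2a$ with $t\langle g_k,Ag_k\rangle\leq a\|g_k\|^2$ passes the test. In case (i), it satisfies the Armijo condition without relaxation, by \eqref{eq:quad}. In case (ii), it decreases $f$, so $r_k(t)\leq0$, and also $\rho t\|g_k\|^2\leq\sigma(k+1)^{-\theta}$. In particular, every $t\leq a$ passes, and so eventually $t_k\geq a$. Call the step \emph{short} if $t_k=a$ and \emph{long} if $t_k\geq2a$. At a short step the trial value $2a$ was rejected, and therefore
\begin{equation}
\langle g_k,Ag_k\rangle>\tfrac12\|g_k\|^2.
\label{eq:ray}
\end{equation}

\emph{Step 2: the leading eigenspace carries a fixed share of the gradient.} Put $\mu_0=(2-a)/a<1/3$. Let $h_k$, $u_k$ and $\ell_k$ be the norms of the components of $g_k$ corresponding to the eigenvalues in $\{1\}$, $(\mu_0,1)$ and $(0,\mu_0]$, respectively. We have $h_k>0$ because $1\notin\Gamma$, and $h_{k+1}=(t_k-1)h_k$. For $\mu\in(0,1)$ and $t>1$,
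\begin{equation}
\frac{|1-t\mu|}{t-1}\leq\max\left\{\frac1{t-1},\mu\right\}.
\label{eq:ratio}
\end{equation}
Also, $|1-a\mu|<a-1$ for $\mu\in(\mu_0,1)$. Hence $u_k/h_k\to0$ geometrically.

At a short step, \eqref{eq:ray} and $\mu_0<1/3$ give $\ell_k^2<3(h_k^2+u_k^2)\leq4h_k^2$. Since then $\ell_{k+1}\leq\ell_k$ and $h_{k+1}\geq h_k/2$, we get $\ell_{k+1}\leq4h_{k+1}$. By \eqref{eq:ratio}, a long step at least halves $\ell_k/h_k$. Therefore, eventually,
\begin{equation}
\ell_k\leq4h_k\qquad\text{and}\qquad\|g_k\|^2\leq18h_k^2.
\label{eq:share}
\end{equation}

\emph{Step 3: a first lower bound.} Put $\bar\gamma=(a-1)/\rho\geq\gamma$. By \eqref{eq:quad}, $r_k(2a)\leq\bar\gamma$. At a short step, the rejection of $2a$ thus gives $8\|g_k\|^2>\sigma(k+1)^{-\max\{\theta,\bar\gamma\}}$. A short step at most halves $h_k$, and a long step increases it. Together with \eqref{eq:share}, this shows that
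\begin{equation}
h_k^2\geq c\,k^{-\max\{\theta,\bar\gamma\}}
\label{eq:low}
\end{equation}
for some $c>0$. If $\theta\geq\bar\gamma$, the theorem follows from \eqref{eq:floor} and \eqref{eq:low}.

Assume from now on that $\theta<\bar\gamma$. Whenever $r_k(t_k)>0$, the test gives $\rho h_k^2\leq\sigma(k+1)^{-r_k(t_k)}$. By \eqref{eq:low}, $\limsup_kr_k(t_k)\leq\bar\gamma<1/\rho$, and so
\begin{equation}
f_{k+1}\leq F_k+t_k\|g_k\|^2.
\label{eq:tame}
\end{equation}

\emph{Step 4: $t_k\mu_0<2$.} If $t_k\leq4a$, then $t_k\mu_0\leq4(2-a)<2$. Suppose that $t_k\geq8a>12$. Step sizes at most double, so $t_{k-1}\geq4a>6$ and $t_{k-2}\geq2a>3$. By \eqref{eq:ratio} and \eqref{eq:share}, $\ell_k\leq\frac23h_k$, whence $\|g_k\|^2\leq\frac32h_k^2$.

We also have $h_k\geq5h_{k-1}$, and $h_{k-1}\geq(2a-1)(a-1)^Mh_j\geq h_j$ for $k-M\leq j\leq k-2$. Minimizing \eqref{eq:quad} over $t$ shows that $f_j-f_{j+1}\leq\|g_j\|^4/(2h_j^2)\leq162h_j^2$. Hence
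\begin{equation*}
F_k-f_k\leq\tfrac{162}{25}Mh_k^2\leq\tfrac{13}2Mh_k^2.
\end{equation*}
Now \eqref{eq:quad} and \eqref{eq:tame} give $\frac12t_k^2\leq3t_k+\frac{13}2M$. As $t_k>12$, it follows that $t_k<13M/6$. On the other hand, $(a-1)^M>1/3$ implies $2-a\leq-\ln(a-1)<(\ln3)/M$, so $\mu_0<3/(4M)$. Thus $t_k\mu_0<13/8$.

\emph{Step 5: the exponent.} By Step 4, the step sizes eventually lie in a finite set, each element of which contracts every component with eigenvalue in $(0,\mu_0]$. So $\ell_k\to0$ geometrically, and by \eqref{eq:low} so does $\ell_k/h_k$. Consequently $\|g_k\|^2$, $\langle g_k,Ag_k\rangle$ and $2f_k$ all equal $h_k^2(1+\mathcal{O}(q^k))$ for some $q\in(0,1)$. Uniformly for $a\leq t\leq2/\mu_0$, we get
\begin{equation}
r_k(t)=\frac{(t-1)^2-Q_k}{2\rho t}+\mathcal{O}(q^k),\qquad Q_k=\max_{0\leq j\leq M}\frac{h_{k-j}^2}{h_k^2}\in\left[1,(a-1)^{-2M}\right].
\label{eq:r}
\end{equation}
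The fraction is increasing in $t$. The error term is harmless in \eqref{eq:test}, because $q^k\ln(k+1)\to0$. Put $\psi=\max\{\theta,\gamma\}$ and $Z_k=k^\psi h_k^2$.

At a long step, \eqref{eq:r} gives $r_k(t_k)\geq\gamma-\mathcal{O}(q^k)$, and we have $f_{k+1}\geq2f_k$. The test then yields $f_{k+1}\leq2(f_{k+1}-f_k)=\mathcal{O}(k^{-\psi})$. At a short step, $Z_{k+1}\leq Z_k$. Hence $Z_k$ is bounded above.

For the lower bound, consider the steps $k-M,\ldots,k$. If one of them is long, then $h_{k+1}\geq(2a-1)(a-1)^Mh_{k-M}$, so $Z_{k+1}\geq Z_{k-M}$. If all are short, then $Q_k=(a-1)^{-2M}$, and $2a$ was rejected with $r_k(2a)=\gamma+\mathcal{O}(q^k)$. As in Step 3, this gives $Z_{k+1}\geq c$ for a constant $c>0$. In both cases $Z_{k+1}\geq\min\{c,Z_{k-M}\}$, so $Z_k$ is bounded away from zero.
\end{proof}

The condition on $a$ holds for $a>3/2$ when $M=1$, and for $a\geq1.91$ when $M=10$. For instance, $M=10$ and $a=1.95$ give $\gamma\approx0.72/\rho$. With $\rho=0.02$ and $\theta=0.1$, the bound of \cite{AG} is $\mathcal{O}(\epsilon^{-20})$, whereas the true exponent of $1/\epsilon$ is $2/\gamma\approx0.056$, whatever the dimension and the condition number.

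Two one-dimensional examples with $d_k=-g_k$ show that the restriction on $\alpha_0$ and the additive term in Theorem \ref{thm:main} are both needed. Each satisfies A1--A3.

\begin{example}[Resonant step sizes]
Let $f(x)=x^2/2$, $x_0\neq0$, $\beta=1/2$ and $\alpha_0=3/2$. A step $t\in\Gamma$ multiplies $|x_k|$ by $|1-t|\geq1/4$. This factor is $1/2$ for $t=3/2$ and $2$ for $t=3$. Hence $r_k(t)\leq0$ for $t\leq3/2$, and $r_k(3)\leq0$ when $t_{k-1}=3/2$. Call $k$ cold if $5x_k^2\leq\sigma(k+1)^{-\theta}$. By \eqref{eq:quad}, all these trial values pass the test at a cold index.

Within a string of cold indices, after a bounded number of steps, every step is therefore at least $3/2$, and each step $3/2$ is followed by the step $3$. So $|x_k|$ shrinks by at most a constant factor along the string, which must then be finite. As in Theorem \ref{thm:last}, $x_k^2\geq c\,k^{-\theta}$. Thus $T(\epsilon)=\Omega(\epsilon^{-2/\theta})$ for every $\theta>0$.
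\end{example}

\begin{example}[The additive cost]
Let $f(x)=x^2/2+\sqrt{1+x^2}$ and take any $\alpha_0\in(1,2)$. As $x$ ranges over $(0,\infty)$, the quotient $f'(x)/x$ ranges over $(1,2)$. We can thus choose $x_0>0$ with $\alpha_0f'(x_0)=2x_0$. Put $\sigma=\rho\alpha_0f'(x_0)^2/\beta$.

At $\pm x_0$, the trial value $\alpha_0/\beta$ increases $f$ and has $\rho\Delta_k(\alpha_0/\beta)=\sigma$, so it is rejected. The trial value $\alpha_0$ leads to $\mp x_0$, and it is accepted as long as $(k+1)^\theta\leq1/\beta$. Hence $T(\epsilon)>(1/\beta)^{1/\theta}$ for all $\theta>0$ and $\epsilon<f'(x_0)$.
\end{example}

\section{Conclusion}

The normalization that \cite{AG} introduced for dimensional consistency changes the complexity of the Metropolis-based line search. On generic problems, the unnormalized methods pay for slow cooling with $\Theta(\epsilon^{-2/\theta})$ iterations. Algorithm 1 pays an initial cost of at most $e^{\mathcal{O}(1/\theta)}$ iterations, and then converges with an exponent that does not deteriorate as $\theta\to0$. Its convergence nevertheless remains polynomial.

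Our results concern stationarity and do not compare the quality of the limit points. They do not cover directions that depend on the whole history, such as the BFGS directions tested in \cite{AG}. Outside the setting of Theorem \ref{thm:quad}, we have neither the exact exponent nor an explicit lower bound on $\kappa$.

\end{document}
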